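# Short proofs of two theorems on a gradient system with memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\Phi$ be a convex $\mathcal C^1$ function on a Hilbert space, with gradient Lipschitz on bounded sets, and consider
$$k(t)\,\dot x(t)+\int_{t_0}^t h(s)\,\nabla\Phi(x(s))\,ds=0$$
with positive $\mathcal C^1$ weights $h,k$. Cabot proved that non-stationary trajectories do not converge if $hk$ is nondecreasing, $\int^\infty 1/k=+\infty$, and the direction of $\nabla\Phi$ has a limit at each boundary point of $\operatorname{argmin}\Phi$. We give a short direct proof, in which the equation is tested against the gradient at a fixed time. We also prove his one-dimensional convergence theorem by means of a single Lyapunov function. Under his other conditions on the weights and a quadratic growth condition on $\Phi$, this argument needs only $\int^\infty 1/k<+\infty$ in place of $\int^\infty (hk)^\varepsilon/k<+\infty$. It works in any Hilbert space when $\operatorname{argmin}\Phi$ is a point or a bounded set with nonempty interior.

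## 1. Introduction

Let $H$ be a real Hilbert space, with scalar product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$. Throughout, $\Phi:H\to\mathbb R$ is convex and of class $\mathcal C^1$, and $\nabla\Phi$ is Lipschitz continuous on bounded sets. Replacing the gradient in the steepest descent equation by a weighted sum of its past values leads to
$$(S)\qquad \dot x(t)+\frac1{k(t)}\int_{t_0}^t h(s)\,\nabla\Phi(x(s))\,ds=0,\qquad t\ge t_0,$$
where $h,k:[t_0,+\infty)\to(0,+\infty)$ are continuous. Convergence always means convergence in norm as $t\to+\infty$.

Cabot [2] related the convergence of the trajectories to the integrability of $1/k$. His main result [2, Theorem 5.1], restated as Corollary 4.1 below, excludes convergence of non-stationary trajectories when $1/k$ is not integrable, $hk$ is nondecreasing, and $\nabla\Phi/|\nabla\Phi|$ has a limit at each boundary point of $\operatorname{argmin}\Phi$. His proof changes the time variable and applies a theorem of Cabot, Engler and Gadat [3, Theorem 4.1] on the equation $\ddot y+a\dot y+\nabla\Phi(y)=0$.

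That theorem is the closest earlier work. Its proof encloses the gradients near a presumed limit $\bar x$ in a closed convex cone $K$. A scalar differential inequality and the bipolar identity $K^{**}=K$ then place $x(t)-\bar x$ in $-K$. The criticality of limits is established separately in [3], through the energy and Landau's inequality.

From [3] we keep the scalar inequality and the plan of trapping the trajectory in $\operatorname{argmin}\Phi$. The new step is to take $\nabla\Phi(x(t))$ itself as the test vector. This shows at once that $\Phi(x(t))$ is eventually *nondecreasing*, while its limit is $\min\Phi$. The cones, the duality, the energy estimates and the change of time all disappear from the argument.

The partial converse [2, Theorem 5.2] concerns $H=\mathbb R$, potentials with quadratic growth, and weights satisfying condition (W) of Section 3 together with $\int^\infty(hk)^\varepsilon/k<+\infty$ for some $\varepsilon>0$. It is deduced in [2] from the one-dimensional analysis of [4]. We obtain it, with $\varepsilon=0$ allowed, from one monotone quantity. Coupling the energy with $\langle x-z,\dot x\rangle$ is a known device, see [3, Proposition 3.1]; here we divide both terms by the square root of the energy.

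For the particular damping $a(t)=\alpha/t$ with $\alpha>1$, Morteza [5, Proposition 3.3] recently proved that bounded trajectories converge when $\operatorname{argmin}\Phi$ has nonempty interior, with no growth condition. The same paper gives nonconvergent trajectories of smooth convex potentials on $\mathbb R^2$ for every $\alpha\in(0,3)$.

Section 2 deals with existence and Section 3 with the energy. The two theorems are proved in Section 4. The proof of non-convergence does not use Section 3, and no result of [1]–[5] is used in any proof.

## 2. Existence and uniqueness of trajectories

Set $p=k\dot x$. Equation $(S)$ with $x(t_0)=x_0$ is equivalent to
$$\dot x=\frac pk,\qquad \dot p=-h\,\nabla\Phi(x),\tag{1}$$
with $(x,p)(t_0)=(x_0,0)$. By the Cauchy–Lipschitz theorem, (1) has local solutions, and they are unique both forward and backward in time. As in [2], the energy is
$$E=\frac{k}{2h}\,|\dot x|^2+\Phi(x)=\frac{|p|^2}{2hk}+\Phi(x).$$

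**Proposition 2.1.** *If $h,k$ are of class $\mathcal C^1$ and $hk$ is nondecreasing, then $E$ is nonincreasing and every maximal solution of $(S)$ is defined on $[t_0,+\infty)$.*

*Proof.* By (1), $\dot E=\frac12|p|^2\frac{d}{dt}\frac1{hk}\le0$. Since $E(t_0)=\Phi(x_0)$, convexity gives
$$\frac k{2h}\,|\dot x|^2\le\Phi(x_0)-\Phi(x)\le|\nabla\Phi(x_0)|\,|x-x_0|.$$
Hence $|\dot x|\le\sqrt{h/k}\,\big(|\nabla\Phi(x_0)|+|x-x_0|\big)$. If the maximal interval were bounded, Gronwall's lemma would bound $x$ on it, and then (1) would bound $\dot p$ and $\dot x$. The pair $(x,p)$ would have a limit at the endpoint and could be continued. $\square$

## 3. Decay of the energy function

The weights considered in this section are those of [2, Theorem 5.2]:

**(W)** $h,k$ are of class $\mathcal C^2$, the product $hk$ is nondecreasing and tends to $+\infty$, and $\eta=\dfrac{\dot hk+h\dot k}{h^{3/2}k^{1/2}}$ is nonincreasing and tends to $0$.

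**Proposition 3.1.** *Assume* (W) *and $\min\Phi=0$. Let $x$ be a bounded solution of $(S)$ and put $\rho=\sqrt{2E}$. Suppose that there are $z\in H$ and $\kappa>0$ such that*
$$\rho\,\langle\nabla\Phi(x),x-z\rangle\ge2\kappa\,\Phi(x)\qquad\text{on }[t_0,+\infty).\tag{2}$$
*Then $hkE$ is bounded.*

*Proof.* If $E$ vanishes at some time, it vanishes afterwards, so we may assume $\rho>0$. Write $u'=\sqrt{k/h}\;\dot u$ for any function $u$, and set $a=\eta/2=(\ln\sqrt{hk})'\ge0$. Then $x'=p/\sqrt{hk}$, and (1) gives
$$x''+ax'+\nabla\Phi(x)=0,\qquad \rho^2=|x'|^2+2\Phi(x),\qquad \rho'=-a\,|x'|^2/\rho .$$
Define
$$\theta=\frac{2\Phi(x)}{\rho^2},\qquad L=\ln\big(\rho\sqrt{hk}\big),\qquad G=\frac{\langle x-z,x'\rangle}{\rho}.$$
We have $\theta\ge0$ and $|G|\le M:=\sup|x-z|$. Since $\rho'/\rho=-a(1-\theta)$, differentiation yields
$$L'=a\theta,\qquad G'=\frac{|x'|^2}{\rho}-\frac{\langle\nabla\Phi(x),x-z\rangle}{\rho}-a\theta G .$$
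By (2), the second fraction is at least $\kappa\theta$. Multiplying by $a$, we get
$$aG'\le-\rho'-(\kappa+aG)\,L'.$$
For large $t$ we have $aM\le\kappa/2$. As $L'\ge0$ and $a'\le0$, it follows that
$$\Big(\rho+a\,(G+M)+\frac\kappa2\,L\Big)'\le a'\,(G+M)\le0 .$$
The terms $\rho$ and $a(G+M)$ are nonnegative. Therefore $L=\frac12\ln(2hkE)$ is bounded above. $\square$

## 4. Convergence and non-convergence of the trajectories

### 4.1. Non-convergence when $1/k$ is not integrable

The only geometric property we need is that gradients near a minimizer never make an obtuse angle:

**(A)** Every point of $\operatorname{argmin}\Phi$ has a neighborhood $V$ such that $\langle\nabla\Phi(y),\nabla\Phi(z)\rangle\ge0$ for all $y,z\in V$.

**Theorem 4.1.** *Assume* (A) *and $\int_{t_0}^{+\infty}h=\int_{t_0}^{+\infty}1/k=+\infty$. If $x:[t_0,+\infty)\to H$ solves $(S)$ and $x(t_0)\notin\operatorname{argmin}\Phi$, then $x$ does not converge.*

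*Proof.* Suppose that $x(t)\to\bar x$, and write $g(t)=\nabla\Phi(x(t))$. For any $v\in H$ and $T\ge t_0$,
$$\langle v,g\rangle\ge0\ \text{ on }[T,+\infty)\quad\Longrightarrow\quad\langle v,p\rangle\ge0\ \text{ on }[T,+\infty).\tag{3}$$
Indeed, $\langle v,p\rangle$ is then nonincreasing on $[T,+\infty)$, by (1). If it took a value $-c<0$ there, we would have $\langle v,\dot x\rangle\le-c/k$ from then on, and so $\langle v,x\rangle\to-\infty$. We apply (3) three times.

First take $v=\nabla\Phi(\bar x)$. If $v\ne0$, then $\langle v,g\rangle\ge|v|^2/2$ for large $t$. Since $\int h=+\infty$, (1) gives $\langle v,p\rangle\to-\infty$, contrary to (3). Thus $\nabla\Phi(\bar x)=0$, and $\bar x$ minimizes $\Phi$.

By (A), there is now $T$ such that $\langle g(t),g(s)\rangle\ge0$ for all $s,t\ge T$. Fix $t\ge T$ and take $v=g(t)$ in (3). Evaluating the conclusion at time $t$ gives
$$\frac d{dt}\Phi(x(t))=\frac{\langle g(t),p(t)\rangle}{k(t)}\ge0 .$$
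So $\Phi(x)$ is nondecreasing on $[T,+\infty)$, and its limit is $\min\Phi$. Hence $x(t)\in\operatorname{argmin}\Phi$ and $g(t)=0$ for all $t\ge T$.

Finally, $v=-p(T)$ in (3) gives $p(T)=0$. Thus $(x(T),p(T))$ is an equilibrium of (1). By uniqueness, $x(t_0)=x(T)\in\operatorname{argmin}\Phi$, a contradiction. $\square$

**Corollary 4.1** ([2, Theorem 5.1]). *Let $h,k$ be of class $\mathcal C^1$, with $hk$ nondecreasing and $\int_{t_0}^{+\infty}1/k=+\infty$. Assume that*
$$\lim_{y\to\bar x,\ y\notin\operatorname{argmin}\Phi}\frac{\nabla\Phi(y)}{|\nabla\Phi(y)|}$$
*exists for every boundary point $\bar x$ of $\operatorname{argmin}\Phi$. Then the solution of $(S)$ starting from any $x_0\notin\operatorname{argmin}\Phi$ does not converge.*

*Proof.* The solution is global by Proposition 2.1, and $h\ge h(t_0)k(t_0)/k$ gives $\int h=+\infty$. It remains to check (A). Near an interior point of $\operatorname{argmin}\Phi$ the gradient vanishes. Near a boundary point, every nonzero gradient has its direction within distance $1/2$ of the limit. Two such unit vectors are at distance at most $1$, so their scalar product is positive. $\square$

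**Example 4.1.** Let $h(t)=t^\alpha$ and $k(t)=t^\beta$ for $t\ge1$. Corollary 4.1 requires $\alpha+\beta\ge0$ and $\beta\le1$. The integral conditions of Theorem 4.1 hold in the larger range $\alpha\ge-1$, $\beta\le1$.

### 4.2. Convergence when $1/k$ is integrable

**Theorem 4.2.** *Assume* (W) *and $\int_{t_0}^{+\infty}1/k<+\infty$. Suppose that $C=\operatorname{argmin}\Phi$ is either a single point or a bounded set with nonempty interior, and that for some $\delta>0$,*
$$\Phi(y)-\min\Phi\ge\delta\operatorname{dist}(y,C)^2\qquad\text{for all }y\in H.\tag{4}$$
*Then every solution of $(S)$ converges to a point of $C$.*

*Proof.* Normalize $\min\Phi=0$. The solution is bounded, by (4) and $\Phi(x)\le E\le E(t_0)$. Convexity gives
$$\Phi(y)\le\langle\nabla\Phi(y),y-w\rangle\qquad(y\in H,\ w\in C).\tag{5}$$

Suppose first that $C=\{z\}$. If $\inf\rho>0$, then (5) gives (2) with $2\kappa=\inf\rho$. Proposition 3.1 then bounds $hk\rho^2$, which is impossible because $hk\to+\infty$. So the nonincreasing function $E$ tends to $0$, and $x(t)\to z$ by (4).

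Suppose now that $C$ contains a closed ball of center $z$ and radius $r>0$. Letting $w$ range over this ball in (5), we get the classical inequality (see, for instance, [1, Section 4])
$$\langle\nabla\Phi(y),y-z\rangle\ge r\,|\nabla\Phi(y)|.$$
By (5) and (4) we also have $\Phi(y)\le|\nabla\Phi(y)|\operatorname{dist}(y,C)\le|\nabla\Phi(y)|\sqrt{\Phi(y)/\delta}$, so $|\nabla\Phi|\ge\sqrt{\delta\Phi}$. Since $\rho\ge\sqrt{2\Phi(x)}$, inequality (2) holds with $2\kappa=r\sqrt{2\delta}$. By Proposition 3.1, the function
$$hkE=\tfrac12\,k^2|\dot x|^2+hk\,\Phi(x)$$
is bounded. Hence $|\dot x|=O(1/k)$ is integrable and $x$ converges. Its limit lies in $C$ because $\Phi(x)=O(1/(hk))\to0$. $\square$

**Corollary 4.2.** *Assume* (W) *and $H=\mathbb R$. Suppose that $\operatorname{argmin}\Phi=[c,d]$ with $c\le d$, and that for some $\delta>0$,*
$$\frac{d\Phi}{d\xi}(\xi)\le2\delta(\xi-c)\ \text{ for }\xi\le c,\qquad \frac{d\Phi}{d\xi}(\xi)\ge2\delta(\xi-d)\ \text{ for }\xi\ge d.$$

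(a) *If $\int_{t_0}^{+\infty}(hk)^\varepsilon/k<+\infty$ for some $\varepsilon\ge0$, then every solution of $(S)$ converges to a point of $[c,d]$. For $\varepsilon>0$ this is* [2, Theorem 5.2].

(b) *If $c<d$, a solution starting outside $[c,d]$ converges if and only if $\int_{t_0}^{+\infty}1/k<+\infty$.*

*Proof.* Integrating the two inequalities gives (4), and $[c,d]$ is either a point or an interval with nonempty interior. Since $hk\ge h(t_0)k(t_0)$, the assumption in (a) makes $1/k$ integrable. Theorem 4.2 therefore proves (a) and the "if" part of (b). When $c<d$, the normalized gradient has limit $-1$ at $c$ and $+1$ at $d$, so Corollary 4.1 proves the "only if" part. $\square$

**Example 4.2.** Let $h(t)=1$ and $k(t)=t(\ln t)^2$ for $t\ge2$. Then $\eta(t)=(2+\ln t)/\sqrt t$ decreases to $0$, so (W) holds. The function $1/k$ is integrable, whereas $(hk)^\varepsilon/k$ is not integrable for any $\varepsilon>0$. These weights are covered by Corollary 4.2 but not by [2, Theorem 5.2].

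**Remark 4.1.** It is asked in [2, Section 5.2] whether integrability of $1/k$ implies convergence. Theorem 4.2 gives a positive answer under (W) and its stated assumptions on $\Phi$. We make no claim about general convex potentials.
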